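# Deterministic Sensing with Dynamic Group Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies measurement matrices for dynamic group sparse data: signals on a grid of $n$ points and fixed dimension whose $k$ significant coefficients form $q$ connected groups of unknown size, shape and location. We construct a deterministic matrix with $\mathcal O(k+q\Lambda)$ rows, where $\Lambda=2^{(\log\log n)^{\mathcal O(1)}}=n^{o(1)}$. The number of rows has the optimal order $\mathcal O(k)$ whenever $k/q\ge\Lambda$. Given an upper bound on the signal norm, a greedy algorithm recovers every signal with $l^1$ error within a constant factor of its best dynamic group sparse approximation. The algorithm tolerates measurement noise, converges geometrically and takes $\mathcal O(k\Lambda)$ operations per iteration. We also show that Gaussian matrices need order $k\log(n/k)$ rows for this guarantee, whatever the decoder. The results are asymptotic, and the constants are too large for practical use.

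## 1. Introduction

Compressive sensing (CS) seeks a signal $x\in\mathbb R^n$ from the measurements

$$y=\Phi x+e, \tag{1}$$

where $\Phi\in\mathbb R^{m\times n}$, $m\ll n$, and $e$ is noise. Real signals are only approximately sparse, so one asks for a single matrix and a decoder such that

$$\|\hat x-x\|_1\le C\,\sigma(x)\quad\text{for every }x\in\mathbb R^n \tag{2}$$

when $e=0$. Here $\sigma(x)$ is the $l^1$ distance from $x$ to the signal model [10]. For $k$-sparse signals, random matrices achieve (2) with $\mathcal O(k\log(n/k))$ rows [8, 10], and other random constructions allow decoding in sublinear time [14]. Explicit expander graphs give deterministic matrices with $k\,2^{(\log\log n)^{\mathcal O(1)}}$ rows [4]. Explicit restricted isometries have recently reached sparsity $m^{2/3-o(1)}$ [21].

In images and videos, significant coefficients tend to cluster. Huang, Huang and Metaxas [18] named this prior dynamic group sparsity (DGS). They gave the bound $m=\mathcal O(k+q\log(n/q))$ for the restricted isometry property of subgaussian matrices on signals with $q$ groups. Related bounds hold in model-based CS [3], and Hegde, Indyk and Schmidt [17] supplied a nearly linear time projection for connected groups in graphs. These measurement bounds rely on random matrices. They also do not give (2): Section 4 shows that, for Gaussian matrices, clustering saves nothing in the order of measurements needed for (2).

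Several works treat (2) under other structured priors. Indyk and Price [19] use $\mathcal O(k)$ random measurements for tree sparsity, with an approximation factor that grows with $n$. Indyk and Razenshteyn [20] study $l^1$ restricted isometries for trees and fixed blocks. Bah, Baldassarre and Cevher [1] decode random expanders adapted to trees and prescribed groups. Deterministic designs based on block coherence [7] need a fixed partition into blocks. For one cluster of arbitrary shape, Etzion and Yaakobi [12] give explicit binary codes with redundancy $\log n+\mathcal O(k\log k)$. To our knowledge, no published matrix, random or deterministic, achieves (2) with $\mathcal O(k)$ rows for arbitrarily shaped groups in the plane.

In this paper, we construct such a matrix for grids of fixed dimension, provided that the average group size $k/q$ is at least $\Lambda=n^{o(1)}$. The scheme has three features: 1) it uses no randomness; 2) its error guarantee holds for all signals at once; and 3) its decoding time per iteration is almost linear in $k$.

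The main operation is *folding*, which adds many coefficients onto each measurement. We arrange that any few connected groups suffer few collisions and remain clustered afterwards. A few collisions can only harm a signal with large peaks, and a small auxiliary sketch removes those peaks. Since clustering survives, folding can be repeated until only $\mathcal O(k)$ coordinates remain.

Several ideas come from earlier work. Folding is related to interleaving for cluster errors [6]. Median estimation on expanders and its analysis by sorting are from [4, 5]. Fast identification through list recovery appears in [22, 14], and penalized tree pruning is classical [11].

Section 2 reviews the tools that we cite. Section 3 gives the construction and its proof. Section 4 compares it with random projections, and Section 5 concludes.

## 2. Theory Review

Logarithms have base 2. The density of a subset is its relative size. A distribution has min-entropy $a$ if no outcome has probability above $2^{-a}$, and closeness of distributions refers to total variation.

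**Definition (expander).** *A map $\Gamma:[N]\times[D]\to[R]$ is a $(K,\varepsilon)$-expander if $|\Gamma(T\times[D])|\ge(1-\varepsilon)D|T|$ whenever $|T|\le K$. We call the elements of $[D]$ colors.*

**Lemma 1** (Capalbo, Reingold, Vadhan and Wigderson [9]). *Let $P\ge4$, $N\le KP$ and $0<\varepsilon<1/2$. There is a $(K,\varepsilon)$-expander, computable in time $\mathrm{poly}(\log N,\log(1/\varepsilon))$, in which $D$ is a power of two and*
$$D,\ R/K\ \le\ 2^{\mathcal O(\log^3((\log P)/\varepsilon))}.$$

**Lemma 2.** *In both statements, the second argument is uniform and independent of the first.*

*(a)* (Guruswami, Umans and Vadhan [16]) *There is an absolute constant $C_0$ with the following property. For $a\ge2a_1$ and $\eta_1>0$, there is a polynomial-time map $\mathrm{Ext}:\{0,1\}^a\times\{0,1\}^g\to\{0,1\}^{a_1}$ with $g\le C_0\log(a/\eta_1)$ that sends every source of min-entropy $2a_1$ to within $\eta_1$ of uniform.*

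*(b)* (Raz [23]; see also [2]) *For constants $\kappa,\varepsilon>0$ there are constants $\Delta,c>0$ with the following property. For all large $a$, there is a polynomial-time map $\mathrm{Con}:\{0,1\}^a\times[\Delta]\to\{0,1\}^g$ with $ca\le g\le a$ that sends every source of min-entropy $\kappa a$ to within $\varepsilon$ of a source of min-entropy $(1-\kappa)g$.*

**Lemma 3** (Guruswami and Sudan [15]). *Given $Q$ points of $\mathbb F_J^2$, all polynomials of degree at most $a$ whose graphs contain more than $\sqrt{aQ}$ of these points can be listed deterministically in time $\mathrm{poly}(J,a)$.*

## 3. Deterministic Dynamic Group Sensing

### 3.1. Dynamic Group Sparse Data

The coordinates of $x$ form a cubic grid of dimension $d$ with $n\ge4$ points. Diagonal neighbors may be counted as adjacent. From now on, implicit constants may depend on $d$.

**Definition (DGS error).** *Let $\mathcal G_{k,q}$ be the family of sets of at most $k$ grid points with at most $q$ connected components. Put*
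$$\sigma_{k,q}(x)=\min_{S\in\mathcal G_{k,q}}\|x_{S^c}\|_1 .$$

**Theorem 1.** *Fix $d$, let $1\le q\le k\le n$, and put $\Lambda=2^{(\log\log n)^{22}}$. There is a nonnegative matrix $\Phi$ with*
$$m=\mathcal O(k+q\Lambda) \tag{3}$$
*rows and the following properties.*

1. *After deterministic preprocessing in time $n^{o(1)}$, the nonzero entries of any column can be computed in time $\mathcal O(\Lambda)$. Every column has $l^1$ norm $\mathcal O(\log^*n)$, where $\log^*$ is the iterated logarithm.*
2. *For all $x$ and $e$, a deterministic algorithm that receives $\Phi x+e$, a bound $M\ge\|x\|_1$ and an integer $I\ge1$ uses $\mathcal O(Ik\Lambda)$ arithmetic operations and returns $\hat x$ with*
$$\|\hat x-x\|_1\le C\left(\sigma_{k,q}(x)+\|e\|_1+2^{-I}M\right), \tag{4}$$
*where $C$ is a constant.*

The outputs converge as $I\to\infty$, which gives (2). Any matrix satisfying (2) is injective on the vectors supported on a fixed connected set of size $k$. Hence $m\ge k$, and (3) has optimal order when $k/q\ge\Lambda$.

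The proof uses connectivity only through a count of cubes. Put $b=4^d$. A *forest of height $h$* is a disjoint union of complete $b$-ary trees of height $h$, whose leaves are the coordinates. A *$j$-cube* is the set of leaves below a node of height $j$, and a *tile* is an $h$-cube. If $N_j(S)$ is the number of $j$-cubes meeting $S$, the *cost* of $S$ is

$$c(S)=\sum_{j=0}^h2^jN_j(S). \tag{5}$$

The cost is monotone, subadditive, and additive over tiles. A whole tile costs at most $2b^h$. Given a budget $K$, we call $S$ *light* if $c(S)\le K$.

Pad the side of the grid to a multiple of $4^h$. The aligned cubes of side $4^j$ then make the grid a forest.

**Lemma 4.** *Every $S\in\mathcal G_{k,q}$ has $c(S)\le2^{d+2}(k+2^hq)$.*

*Proof.* A component of size $k_i$ is covered by a walk with at most $2k_i$ vertices. Cut this walk into pieces of at most $4^j$ vertices. Each piece meets at most $2^d$ of the $j$-cubes. Thus $N_j(S)\le2^d(2k/4^j+q)$, and we sum over $j$. ∎

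### 3.2. Dynamic Group Folding

Let $\ell_0$ be a sufficiently large constant depending on $d$. A forest has *order $\ell$* for the integer budget $K$ if its height is $h=\ell^{20}$, it has at most $K2^{2^\ell}$ leaves, and $K\ge16b^h$. For $\ell\ge\ell_0$ we write

$$s=2^{-\ell^4}K,\qquad \eta=2^{-\ell^6},\qquad \ell'=\lceil21\log\ell\rceil. \tag{6}$$

In particular $\ell'^{\,20}\le\ell$. Sections 3.2 and 3.3 assume $\ell\ge\ell_0$.

**Definition (layer).** *Write a leaf as $(\tau,u)$, where $\tau$ is its tile and $u$ is its address in the tile. A layer consists of an expander $\Gamma$ on the tiles and colors $\chi(u,i)\in[D]$ for $i\in[\Delta]$. The $i$-th copy of $(\tau,u)$ is placed at the position*
$$\big(\Gamma(\tau,\chi(u,i)),\ i,\ u\big).$$
*The matrix of the layer has one row per position. Each column has the entry $1/\Delta$ at each of its $\Delta$ positions.*

Let $\mathcal N(Z)$ be the set of positions occupied by copies of leaves in $Z$. We first record a standard consequence of expansion.

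**Lemma 5.** *Let $\Gamma$ be a $(K_1,\zeta^2)$-expander, and give weights $m_\tau\ge0$ to at most $K_1$ tiles. For these tiles there are sets $Y_\tau\subseteq[D]$ such that $\Gamma$ is injective on the pairs $(\tau,t)$ with $t\notin Y_\tau$. The tiles with $|Y_\tau|>\zeta D$, called crowded, carry at most a $\zeta$ fraction of the weight.*

*Proof.* Process the pairs tile by tile, in order of decreasing weight. Put $t$ in $Y_\tau$ if $\Gamma(\tau,t)$ has already occurred. The first $i$ tiles satisfy $\sum|Y_\tau|\le\zeta^2Di$. Summation by parts gives $\sum m_\tau|Y_\tau|\le\zeta^2D\sum m_\tau$, and Markov's inequality finishes the proof. ∎

A thin group could try to use only the colliding colors of its tile. The next lemma prevents this.

**Lemma 6.** *Let $h=\ell^{20}$, and let $D\le2^{\ell^{19}}$ be a power of two. There is a coloring $\chi$, with each $\chi(\cdot,i)$ constant on $\ell$-cubes, that has the following property. For every $X\subseteq[D]$ of density at most $2\eta$ and every subset $S$ of a tile, at most $2^{-\ell^4-1}c(S)$ leaves of $S$ have more than $\varepsilon\Delta$ of their $\Delta$ colors in $X$. We may take either*

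*(a) $\varepsilon=1/200$ and $\Delta=\mathcal O(1)$, with $\chi$ computable in time $\mathrm{poly}(\ell)$; or*

*(b) $\varepsilon=0$ and $\Delta=1$, with $\chi$ found in time $\exp(2^{\mathcal O(\ell^{20})})$.*

*Proof.* Call an $\ell$-cube *bad* if more than $\varepsilon\Delta$ of its colors lie in $X$. Put $j=\ell+\ell^5$. It suffices to ensure, for every such $X$, that

$(\ast)$ all but $2^{2\ell^{19}}$ of the $j$-cubes of a tile contain at most $2^{\ell^5/2}$ bad $\ell$-cubes.

Indeed, for nonempty $S$, the number of its leaves in bad cubes is then at most
$$N_j(S)\,2^{\ell^5/2}b^\ell+2^{2\ell^{19}}b^j\le2^{-\ell^4-1}\big(2^jN_j(S)+2^h\big)\le 2^{-\ell^4-1}c(S).$$

(a) Address an $\ell$-cube by $(\alpha,\beta)$. The string $\alpha$ has $2d(h-j)$ bits and names its $j$-cube. The string $\beta$ has $2d\ell^5$ bits and locates it inside that cube.

Take $\mathrm{Con}$ from Lemma 2(b) for the strings $\beta$, with error $\varepsilon/2$ and $\kappa=\min\{1/(4d),1/(4C_0)\}$. Its output length is $g=\Theta(\ell^5)$. Take $\mathrm{Ext}$ from Lemma 2(a) for the strings $\alpha$, with $a_1=\ell^{19}$ and $\eta_1=2^{-g/(2C_0)}$. Pad its seed to $g$ bits and truncate its output to $\log D$ bits. Define
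$$\chi((\alpha,\beta),i)=\mathrm{Ext}(\alpha,\mathrm{Con}(\beta,i)).$$

Let $X_\alpha$ be the set of seeds that $\mathrm{Ext}(\alpha,\cdot)$ maps into $X$. Since $2\eta\le\eta_1$, fewer than $2^{2\ell^{19}}$ strings $\alpha$ have $X_\alpha$ of density above $2\eta_1$. Otherwise the uniform distribution on these strings would contradict Lemma 2(a).

Fix any other $\alpha$. Suppose that more than $2^{\ell^5/2}$ strings $\beta$ give bad cubes, and choose one of them uniformly. Then $\mathrm{Con}(\beta,i)\in X_\alpha$ with probability above $\varepsilon$. Lemma 2(b) bounds this probability by $\varepsilon/2+2\eta_12^{\kappa g}\le\varepsilon$, a contradiction.

(b) Color the $\ell$-cubes independently and uniformly. For fixed $X$, a given $j$-cube contains at least $2dh$ bad cubes with probability at most $(2\eta b^j)^{2dh}\le b^{-h}$. These events are independent for different $j$-cubes, and their probabilities sum to at most 1. Hence at least $4D$ of them occur with probability at most $1/(4D)!<2^{-D}$. A union bound over $X$ shows that some coloring satisfies $(\ast)$. Exhaustive search finds one in the stated time. ∎

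**Tagging.** For fast decoding we sometimes modify a $(K_1,\zeta^2)$-expander on at most $2^{2^\ell}$ tiles. Let $J$ be the least power of 16 with $J^{1/4}\ge2^\ell/\zeta$. Identify the tiles with distinct polynomials over $\mathbb F_J$ of degree below $2^\ell$. The *tagged* expander has colors $(t,\xi)\in[D]\times\mathbb F_J$ and is given by

$$\Gamma^*(\tau,(t,\xi))=\big(\Gamma(\tau,t),\ \xi,\ \tau(\xi)\big). \tag{7}$$

It is again a $(K_1,\zeta^2)$-expander, since every old neighbor yields at least $J$ new ones.

A *fold* of a forest of order $\ell$ is the layer built from the $(K,\eta^2)$-expander of Lemma 1, possibly tagged, and a coloring from Lemma 6. This is possible because $D$ and $R/K$ are at most $2^{\mathcal O(\ell^{18})}$, with or without tags.

**Lemma 7.** *The positions of a fold form a forest of order $\ell'$ with at most $K2^{\ell^{21}}$ leaves. Every light set $Z$ satisfies*
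$$c(\mathcal N(Z))\le\Delta K,\qquad|\mathcal N(Z)|\ge\Delta\big((1-\varepsilon)|Z|-s\big), \tag{8}$$
*where the cost is taken in the new forest.*

*Proof.* There are $R\Delta b^h\le K2^{\ell^{21}}$ positions. They inherit cubes from the address $u$, and we keep the cubes of height at most $\ell'^{\,20}\le\ell$. Each copy of such a cube is a cube of the same height, which proves the cost bound.

Apply Lemma 5 with $m_\tau=|Z\cap\tau|$. Copies whose colors lie outside the sets $Y_\tau$ occupy distinct positions. Crowded tiles contain at most $\eta K\le s/2$ leaves of $Z$. By Lemma 6, at most $s/2$ other leaves of $Z$ have more than $\varepsilon\Delta$ colors in their set $Y_\tau$. Every remaining leaf contributes at least $(1-\varepsilon)\Delta$ distinct positions. ∎

### 3.3. Median Estimation

Given a vector $y$ on the positions of a layer, let $z_v$ be a median of the numbers $\Delta y_\pi$ over the positions $\pi$ of the leaf $v$, clipped to $[-\theta,\theta]$. We call $z$ the *median estimate*.

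In the next two lemmas, $s$ may be any nonnegative number. When $s=0$, clipping may be omitted and the term $\theta s$ is read as zero.

**Lemma 8.** *Let $F$ be the matrix of a layer. Suppose that $|\mathcal N(Z)|\ge\Delta((1-\varepsilon)|Z|-s)$ for all $Z\subseteq S$, where $\varepsilon\le1/4$. Let $r$ be supported on $S$ with $\|r\|_\infty\le\theta$, and let $y=Fr+e$. Then*
$$\|(z-r)_S\|_1\le16\varepsilon\|r\|_1+16\theta s+8\|e_{\mathcal N(S)}\|_1. \tag{9}$$

*Proof.* Order $S$ by decreasing $|r_v|$. At each position, call the earliest copy *first* and the others *late*. The set $H_a=\{v:|r_v|>a\}$ is an initial segment, so it has at most $\Delta(\varepsilon|H_a|+s)$ late copies.

For $\pi\in\mathcal N(S)$, let $g_\pi$ be $\Delta|e_\pi|$ plus the sum of $|r_v|$ over the late copies at $\pi$. Integration over $0<a<\theta$ gives
$$\sum_\pi g_\pi\le\Delta\big(\|e_{\mathcal N(S)}\|_1+\varepsilon\|r\|_1+\theta s\big). \tag{10}$$

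Fix $a>0$, and put
$$E_a=\{v\in S:|z_v-r_v|>a\},\qquad G_a=\{\pi:g_\pi>a/2\}.$$
Call a copy of $v$ at $\pi$ *wrong* if $|\Delta y_\pi-r_v|>a$. Each leaf of $E_a$ has at least $\Delta/2$ wrong copies.

Consider a wrong copy of $v$ at $\pi\notin G_a$, and let $v'$ own the first copy there. That first copy is not wrong, so $v'\ne v$. Moreover $|\Delta y_\pi-r_v-r_{v'}|\le a/2$, so $v'\in H_{a/2}$.

Put $Z=E_a\cup H_{a/2}$. We have shown that every position of $\mathcal N(Z)\setminus G_a$ holds a copy from $Z$ that is not wrong. Therefore
$$|\mathcal N(Z)|\le|G_a|+\Delta|Z|-\Delta|E_a|/2.$$
The expansion hypothesis now yields $|E_a|\le4(\varepsilon|H_{a/2}|+s+|G_a|/\Delta)$. Integrating over $0<a<2\theta$ and using (10) proves (9). ∎

Computing every $z_v$ would take at least $n$ operations. Tags let us skip most tiles.

**Lemma 9.** *Consider a layer built from a tagged $(K_1,\zeta^2)$-expander, with $\zeta\le1/8$. After reading $y$, one can compute in time $R\cdot\mathrm{poly}(J)$ a list of tiles with the following property.*

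*Let $S$ meet at most $K_1$ tiles, none of them listed. Suppose that, for all color sets $X_\tau$ of density at most $2\zeta$, at most $s$ leaves of $S$ have more than $\Delta/4$ colors in their set $X_\tau$. Then*
$$\|z_S\|_1\le2\theta s+2^{-\ell}\|y\|_1 .$$

*Proof.* The *bin* $(\omega,\xi,a)$ is the set of positions whose first coordinate is this triple. Let $\mu(\omega)$ be the $l^1$ mass of $y$ in all bins beginning with $\omega$. Call $(\xi,a)$ *bright at $\omega$* if its bin has mass above $J^{-3/2}\mu(\omega)$. There are at most $J^{3/2}$ such points. For every $\omega$, list the tiles whose polynomials pass through at least $\zeta J$ bright points. Lemma 3 applies because $\zeta J>\sqrt{2^\ell J^{3/2}}$.

Apply Lemma 5 to the untagged expander, with $m_\tau=\|z_{S\cap\tau}\|_1$. For a tile that is not crowded, let $X_\tau$ consist of the colors $(t,\xi)$ such that $t\in Y_\tau$ or $(\xi,\tau(\xi))$ is bright at $\Gamma(\tau,t)$. Since $\tau$ is not listed, $X_\tau$ has density at most $2\zeta$.

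Suppose that $v$ has at most $\Delta/4$ colors in $X_\tau$. Then at least $\Delta/4$ of its other copies satisfy $\Delta|y_\pi|\ge|z_v|$, so $|z_v|$ is at most four times the mass of $y$ on those copies.

Over all such leaves, these copies occupy distinct positions. For each $\omega$ they lie in at most $J$ bins, none of them bright. Their total mass is thus at most $J^{-1/2}\|y\|_1$. Adding the crowded tiles and the exceptional leaves gives
$$\|z_S\|_1\le\zeta\|z_S\|_1+\theta s+4J^{-1/2}\|y\|_1,$$
which implies the claim. ∎

The next lemma removes the peaks of a signal, so that the term $\theta s$ becomes negligible. We return to the value of $s$ in (6).

**Lemma 10.** *A forest of order $\ell$ has a layer matrix $A$ with at most $2^{-\ell}K$ rows and the following property. Suppose that $\|x\|_1\le2M$ and*
$$\delta:=50\cdot2^{-\ell}\|x\|_1+9\|e\|_1\le M.$$
*From $Ax+e$ and $M$ one can compute a vector $p$ and a number $\theta$ such that*
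$$x-p=r+w,\qquad|r_v|\le\min\{|x_v|,\theta\},\qquad\|w\|_1\le3\delta,\qquad\theta s\le6\cdot2^{-\ell}M. \tag{11}$$
*If there are at most $2^{2^\ell}$ leaves, $A$ may be tagged, and the computation then takes $K2^{\mathcal O(\ell^3)}$ operations.*

*Proof.* Put $s'=\lceil2^\ell s\rceil$. Regard each leaf as a tile, take a $(3s',2^{-\ell})$-expander, and use every color once, so that $\Delta=D$. With or without tags, there are at most $s'2^{\mathcal O(\ell^3)}\le2^{-\ell}K$ positions. Let $z$ be the unclipped median estimate. We claim that

$$\|(z-x)_T\|_1\le\delta\quad\text{whenever }|T|\le s'. \tag{12}$$

Let $T_0$ hold the $s'$ largest entries of $x$ in magnitude, and put $S=T\cup T_0$. Split $S^c$ into blocks $T_1,T_2,\dots$ of size $s'$, in order of decreasing magnitude. Expansion of $S\cup T_i$ shows that at most $3\cdot2^{-\ell}\Delta s'$ copies from $T_i$ land in $\mathcal N(S)$. Each entry on $T_i$ has magnitude at most $\|x_{T_{i-1}}\|_1/s'$. Hence
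$$\|(Ax_{S^c})_{\mathcal N(S)}\|_1\le3\cdot2^{-\ell}\|x\|_1.$$
Lemma 8, with no additive loss, bounds the left side of (12) by $40\cdot2^{-\ell}\|x\|_1+8\|e\|_1$.

In the tagged case we evaluate $z$ only on listed leaves and set it to zero elsewhere. Lemma 9 applies with $\zeta=2^{-\ell/2}$ and no exceptional leaves. The added error is at most $2^{-\ell}(\|x\|_1+\|e\|_1)$, so (12) still holds.

Now let $T$ hold the $s'$ largest entries of $z$ in magnitude. Put $p=z_T$ and $\theta=6M/s'$. Outside $T$ we have $|z_v|\le\|z_T\|_1/s'\le\theta/2$. The set $U=\{v\notin T:|x_v|>\theta\}$ has at most $s'$ elements, and $|x_v|\le2|z_v-x_v|$ on it. Thus $\|x_U\|_1\le2\delta$. Take $r=x_{(T\cup U)^c}$ and $w=(x-z)_T+x_U$. ∎

### 3.4. Dynamic Group Sparsity Recovery

**Definition (estimator).** *An estimator for $\Phi$ with budget $K$ and tolerance $\gamma\le1/10$ computes a vector $z$ from $M$ and $\Phi x+e$. If $\|x\|_1\le M$, it must satisfy $\|(z-x)_S\|_1\le M/10$ for every light $S$ with $\|x_{S^c}\|_1+\|e\|_1\le\gamma M$.*

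As in [18], recovery alternates between estimating the residue and pruning the estimate. Here the pruning rewards clustering at every scale.

**Algorithm 1. Multiscale DGS Recovery**

> **Input:** $y$; norm bound $M$; iteration number $I$; cost bound $K_0$.
>
> Set $\hat x=0$. Repeat $I$ times:
>
> 1. Apply the estimator to $y-\Phi\hat x$ and $M$, obtaining $z$. Put $f=\hat x+z$.
> 2. Find $T$ maximizing $\|f_T\|_1-\lambda c(T)$, where $\lambda=M/(10K_0)$.
> 3. Stop if $c(T)>3K_0$ or $\|f_T-\hat x\|_1>2M$.
> 4. Set $\hat x=f_T$ and halve $M$.
>
> **Output:** $\hat x$.

Step 2 is a bottom-up dynamic program. The value of a leaf is $(|f_v|-\lambda)_+$. The value of a $j$-cube with $j\ge1$ is the positive part of the sum of its children's values minus $\lambda2^j$. Only tiles on which $f$ is nonzero need to be visited.

**Lemma 11.** *Let $K_0\ge2b^h$, and suppose that $\Phi$ has an estimator with budget $8K_0$ and tolerance $\gamma$. If $\|x\|_1\le M$ and $c(S_0)\le K_0$, then Algorithm 1 returns $\hat x$ with $\|\hat x\|_1\le4M$ and*
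$$\|\hat x-x\|_1\le5\max\{\nu/\gamma,\ 2^{-I}M\},\qquad\nu=\|x_{S_0^c}\|_1+\|e\|_1 .$$

*Proof.* Consider an iteration whose current bound $M$ satisfies $\|x-\hat x\|_1\le M$ and $\nu\le\gamma M$. If $c(S')\le4K_0$, then $S'\cup S_0\cup\mathrm{supp}(\hat x)$ is light. The estimator therefore gives

$$\|(f-x)_{S'\cup S_0}\|_1\le M/10,\qquad\|f_{S'\setminus S_0}\|_1\le2M/10. \tag{13}$$

The pruning objective is additive over tiles. Comparing $T$ with $S_0$ on any union $U$ of tiles yields

$$\lambda c(T\cap U)+\|f_{(S_0\setminus T)\cap U}\|_1\le\lambda K_0+\|f_{(T\setminus S_0)\cap U}\|_1. \tag{14}$$

If $c(T\cap U)\le4K_0$, the right side is at most $3M/10$, so in fact $c(T\cap U)\le3K_0$. Adding one tile to $U$ raises this cost by at most $K_0$. Induction on the tiles gives $c(T)\le3K_0$, and then (14) gives $\|f_{S_0\setminus T}\|_1\le3M/10$. Consequently
$$\|x-f_T\|_1\le\|(f-x)_{T\cup S_0}\|_1+\|f_{S_0\setminus T}\|_1+\nu\le M/2 .$$
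Thus Step 3 does not stop, and the error bound halves.

This continues until the iterations end or the current bound $M'$ falls below $\nu/\gamma$. By Step 3, all later iterations together move $\hat x$ by at most $4M'$. The same step gives $\|\hat x\|_1\le4M$ and convergence as $I\to\infty$. ∎

We next build an estimator by repeated folding. Errors do not multiply from one fold to the next, because each part of the signal outside $S$ is charged only once, when it first lands on the image of $S$.

**Lemma 12.** *A forest of any order $\ell$ has a nonnegative matrix with $\mathcal O(K)$ rows and column $l^1$ norms $\mathcal O(1+\log^*\ell)$, together with an estimator of budget $K$ and tolerance $1/1000$. The only search needed takes time $\exp(2^{\mathcal O(\ell^{20})})$.*

*Proof.* Put $\ell_1=\ell$ and $\ell_{i+1}=\ell_i'$, stopping at the first index with $\ell_{L+1}<\ell_0$. Then $L=\mathcal O(\log^*\ell)$. At stage $i\le L$, let $A_i$ be the untagged matrix of Lemma 10, and let $F_i$ be an untagged fold with $\Delta=1$ and $\varepsilon=0$. Write $\phi_i(v)$ for the position of $v$ under $F_i$.

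Our matrix stacks the blocks
$$A_iF_{i-1}\cdots F_1\quad(1\le i\le L)\qquad\text{and}\qquad F_L\cdots F_1 .$$
It has at most $K(1+2^{2^{\ell_0}})$ rows, and every column has $l^1$ norm $L+1$. Write $e_1,\dots,e_{L+1}$ for the blocks of the noise.

Put $x_1=x$. Obtain $p_i$ and $\theta_i$ from $A_ix_i+e_i$ by Lemma 10, and define $x_{i+1}=F_i(x_i-p_i)$. By linearity, the measurements and $p_1,\dots,p_{i-1}$ determine $A_ix_i+e_i$. In the same way we obtain $z_{L+1}=x_{L+1}+e_{L+1}$. Going backwards, set
$$z_i(v)=p_i(v)+\mathrm{clip}_{[-\theta_i,\theta_i]}\big(z_{i+1}(\phi_i(v))\big),$$
and output $z_1$.

Let $S$ satisfy the hypothesis in the definition of an estimator. We have $\sum_i2^{-\ell_i}\le2^{1-\ell_0}$, and (11) gives $\|x_{i+1}\|_1\le\|x_i\|_1+3\delta_i$. By induction, $\|x_i\|_1\le2M$ and $\delta_i\le M$ at every stage, so Lemma 10 applies throughout.

Put $S_1=S$ and $S_{i+1}=\phi_i(S_i)$. These sets are light by Lemma 7. Define
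$$E_i=\|(z_i-x_i)_{S_i}\|_1,\qquad O_i=\|(x_i)_{S_i^c}\|_1 .$$
Fix $i$ and write $x_i-p_i=r+w$ as in (11). Split the mass of $r$ outside $S_i$ into $O'+O''$, where $O'$ comes from the leaves that $\phi_i$ sends into $S_{i+1}$. Then
$$O'+O''\le O_i,\qquad O_{i+1}\le O''+\|w\|_1.$$

By (8), at most $2s_i$ leaves of $S_i$ share a position with another leaf of $S_i$. At each of them, the clipped value differs from $r_v$ by at most $2\theta_i$. The other leaves of $S_i$ have distinct positions. At those positions, $x_{i+1}$ differs from $r_v$ only through $F_iw$ and the entries counted in $O'$. Clipping does not increase the distance to $r_v$. Therefore
$$E_i\le E_{i+1}+4\theta_is_i+2\|w\|_1+O',$$
and so
$$E_i-O_i\le E_{i+1}-O_{i+1}+4\theta_is_i+9\delta_i .$$
Summing over $i$ gives
$$E_1\le O_1+81\|e\|_1+\mathcal O(2^{-\ell_0})M\le M/10 .\qquad∎$$

Applied directly to the grid, Lemma 12 would need too long a search, and its estimator would visit all $n$ coordinates. One tagged fold with the coloring of Lemma 6(a) removes both problems.

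**Proof of Theorem 1.** Put
$$\ell=\max\{\ell_0,\lceil\log\log n\rceil+1\},\quad h=\ell^{20},\quad K_0=2^{d+2}(k+2^hq)+2b^h,\quad K=8K_0 .$$
The padded grid has at most $nb^h\le2^{2^\ell}$ leaves, so it has order $\ell$ and allows tagging. Signals are extended by zero, and padded coordinates are discarded from the output.

*The matrix.* Let $A$ be the tagged matrix of Lemma 10. Let $F$ be a tagged fold with $\varepsilon=1/200$ and constant $\Delta$. Let $\Psi$ be the matrix of Lemma 12 on the positions of $F$, which have order $\ell'$ for the budget $8\Delta K$. Define

$$\Phi=\begin{bmatrix}A\\ \Psi F\end{bmatrix}. \tag{15}$$

This matrix has $\mathcal O(K)=\mathcal O(k+q\Lambda)$ rows and column $l^1$ norms $\mathcal O(\log^*n)$.

*The estimator.* Given $M$ and $\Phi x+e$, perform the following steps.

1. Obtain $p$ and $\theta$ from the first block by Lemma 10.
2. Subtract $\Psi Fp$ from the second block. Run Algorithm 1 for $\Psi$, with norm bound $2M$, cost bound $\Delta K$ and $\ell$ iterations. Call the result $y'$.
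3. List tiles from $y'$ by Lemma 9. Let $z'$ be the median estimate for $F$, clipped at $\theta$, on the listed tiles, and zero elsewhere.
4. Output $z=p+z'$.

Suppose that $\|x\|_1\le M$, that $S$ is light, and that $\|x_{S^c}\|_1+\|e\|_1\le\gamma M$. Put $\beta=\gamma+2^{-\ell}$. The implicit constants in the next estimates are absolute.

Write $x-p=r+w$ as in (11). Then $\|w\|_1+\|r_{S^c}\|_1=\mathcal O(\beta M)$. Thus $F(x-p)$ has $l^1$ norm at most $2M$ and lies within $\mathcal O(\beta M)$ of $Fr_S$. The support of $Fr_S$ costs at most $\Delta K$ by Lemma 7. Lemmas 11 and 12 now give
$$\|y'-Fr_S\|_1=\mathcal O(\beta M),\qquad\|y'\|_1\le8M .$$

By Lemmas 7 and 8, the full median estimate differs from $r$ on $S$ by at most $16\varepsilon M+\mathcal O(\beta M)$. Lemma 6 verifies the hypothesis of Lemma 9, with $\zeta=\eta$, for the part of $S$ in unlisted tiles. Discarding those tiles therefore adds $\mathcal O(\beta M)$. Since $z-x=z'-r-w$, we obtain
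$$\|(z-x)_S\|_1\le0.08M+\mathcal O(\beta M)\le M/10$$
for a small absolute constant $\gamma$ and large $\ell_0$. So $\Phi$ has an estimator with budget $K$ and tolerance $\gamma$, and Lemmas 4 and 11 prove (4).

*Running time.* Since $\ell'=\mathcal O(\log\log\log n)$ for large $n$, the search in Lemma 12 takes time $\exp((\log n)^{o(1)})=n^{o(1)}$. Every column of $\Phi$ has at most $2^{\mathcal O(\ell^3)}$ nonzero entries, which are found by evaluating the expanders and colorings.

All spaces after the first fold have at most $\mathcal O(K2^{\ell^{21}})$ coordinates, so they can be processed in full. On the original grid we visit only the listed tiles and the tiles meeting $\mathrm{supp}(p)$ or $\mathrm{supp}(\hat x)$. Each has $b^h$ leaves. One iteration therefore costs $K2^{\mathcal O(\ell^{21})}=\mathcal O(k\Lambda)$ operations. ∎

## 4. Comparison with Random Projections

### 4.1. Gaussian Measurements

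Gaussian matrices satisfy the restricted isometry property for DGS data with $\mathcal O(k+q\log(n/q))$ rows. They cannot match Theorem 1, even for a single group. This is a short consequence of their known quotient property.

**Proposition 2.** *Let $2m\le n$, and let $\Phi$ have independent $N(0,1/m)$ entries. There is an absolute constant $c>0$ such that the following holds with probability at least $1-2\exp(-cm)$. If some decoder satisfies $\|\hat x-x\|_1\le B\sigma_{k,q}(x)$ for every $x$ from noiseless measurements, then*
$$m\ge\frac{c\,k\log(n/m)}{(1+B)^2}.$$

*Proof.* With probability at least $1-\exp(-cm)$, every $y\in\mathbb R^m$ equals $\Phi u$ for some $u$ with
$$\|u\|_1\le C\sqrt{m/\log(n/m)}\;\|y\|_2$$
(see [24] and [13, Chapter 11]).

Let $x$ be the indicator of a fixed connected set of size $k$. With probability at least $1-\exp(-cm)$, we have $\|\Phi x\|_2\le2\sqrt k$. Choose $u$ as above for $y=\Phi x$. The decoder must return $x$ on this input, since $\sigma_{k,q}(x)=0$. Its guarantee for $u$ then gives $\|x-u\|_1\le B\|u\|_1$. Hence
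$$k\le(1+B)\|u\|_1\le2C(1+B)\sqrt{km/\log(n/m)} .\qquad∎$$

For constant $B$ this forces $m=\Omega(k\log(n/k))$. Giving the decoder a norm bound does not help, because one bound can serve both $x$ and $u$.

### 4.2. Discussion

When $k/q\ge\Lambda$, Theorem 1 uses a factor of order $\log(n/k)$ fewer rows than Gaussian matrices need for the same guarantee. It also removes the overhead $2^{(\log\log n)^{\mathcal O(1)}}$ that explicit expander schemes pay for every coefficient. An overhead of this form is now paid once per group.

The theorem has four limitations.

1. The cost per group is $\Lambda$, compared with $\log(n/q)$ in the random bound of [18]. We do not claim optimality for small groups.
2. The guarantee is in $l^1$. We do not claim a restricted isometry property in $l^2$.
3. If $\Phi$ is rescaled to have unit $l^1$ columns, the noise term in (4) gains a factor $\mathcal O(\log^*n)$. The term $\sigma_{k,q}(x)$ is unaffected.
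4. The constants are far too large for experiments, and we have not optimized the exponent in $\Lambda$.

## 5. Conclusions

We have constructed deterministic measurement matrices for dynamic group sparse data on grids of fixed dimension. When the average group size is at least $2^{(\log\log n)^{22}}$, they use the optimal order of $k$ measurements for groups of arbitrary shape. Given a norm bound, every signal is recovered within a constant factor of its best DGS approximation in $l^1$, at a cost of $k\,n^{o(1)}$ operations per iteration. Reducing the cost per group to $\mathcal O(\log(n/q))$, or showing that this is impossible for such a guarantee, is left open.
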